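# Sharp Divergence Thresholds for Gradient Descent with Proportional Updates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The layers of a neural network can receive gradients of very different sizes. LARS [9] and PercentDelta [1] respond by letting the weights set the length of each step. Split the parameters into $B$ layers, $w=(w^1,\dots,w^B)$, and write $g_k=\nabla f(w_k)$. Without momentum or weight decay, LARS is

$$w^i_{k+1}=w^i_k-\eta_k\frac{\|w_k^i\|}{\|g_k^i\|}\,g_k^i,\qquad i=1,\dots,B. \tag{1}$$

Norms are Euclidean unless marked, and a layer with zero gradient does not move.

Larger weights produce longer steps, which may in turn produce larger weights. Gitman, Dilipkumar and Parr [4] gave conditions that keep this feedback under control. For an $m$-strongly convex function with $L$-Lipschitz gradient, their proof bounds the iterates when $\eta\le1/\kappa$, where $\kappa=L/m$. They also prove convergence when $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, provided that the iterates stay away from the origin. They conjecture an angle inequality that would extend both results to convex functions. Their analysis treats $w$ as one layer, although the method is run layer by layer.

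We determine how far these two guarantees extend. Call a learning rate or schedule *safe* for a class of functions if every trajectory on every function in the class is bounded. Our results are as follows.

| Learning rate | One layer | $B\ge2$ layers |
|---|---|---|
| Constant | threshold exactly $\frac{4\sqrt\kappa}{\kappa+1}$ | threshold between $\frac2\kappa$ and $\frac C\kappa$ |
| $\gamma/(k+k_0)$ | every $\gamma$ is safe | safe if and only if $\gamma\le\frac B{B-1}$ |
| $\gamma/(k+k_0)^p$, $\frac12<p<1$ | every $\gamma$ is safe | no $\gamma>0$ is safe |

The first row concerns strongly convex functions. There $C$ is an absolute constant, and the constant 2 is sharp as $\kappa$ and $B$ grow. The other rows concern convex functions with a bounded, Lipschitz gradient and a nonempty bounded set of minimizers.

In particular, the standard conditions on the schedule do not protect layer-wise LARS. With exact gradients and $\eta_k$ proportional to $k^{-3/4}$, it can run to infinity from an open set of starting points on a strictly convex log-sum-exp function of four variables that has a minimizer.

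## 2 Related Work

The closest work is [4]. You et al. [10] later proved stationarity bounds for layer-wise LARS and LAMB. Their analysis replaces $\|w^i\|$ in (1) by a function of it that is bounded above and below, which removes the feedback studied here.

Bernstein et al. [3] observed that LARS multiplies the norm of a scale-invariant layer by $\sqrt{1+\eta^2}$ at every step, and their optimizer Fromage divides this factor out. That growth is of second order in $\eta$, so it stays bounded when $\sum\eta_k^2<\infty$. The growth that we construct with several layers is of first order.

Normalization is known to fail on nonsmooth convex functions. Karimireddy et al. [6] trap sign descent in an oscillation across a narrow valley, and Parshakova et al. [8] give counterexamples for Muon. Arora, Li and Panigrahi [2] show that the oscillations of normalized gradient descent cause a drift along a manifold of minimizers. We borrow the oscillating valley from these works. Our functions are smooth, and the iterates grow fast enough that the smoothing never takes effect.

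The use of a symmetric orbit with the squared distance to a convex set follows the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut [5]. The angle bound in Section 3.1 is the classical Kantorovich bound. We know of no earlier matching divergence thresholds for (1).

## 3 Divergence analysis of a single layer

Let $\mathcal F_\kappa$, for $\kappa>1$, be the class of 1-strongly convex functions with $\kappa$-Lipschitz gradient. This normalization loses nothing, since multiplying $f$ by a positive constant does not change (1). We also treat the version of (1) with both norms replaced by the $L_1$ norm, which is how [4] models PercentDelta.

**Theorem 1.** *Consider one layer of dimension $n\ge2$, and put*

$$\bar\eta=\frac{4\sqrt\kappa}{\kappa+1}\ \text{ for LARS},\qquad \bar\eta=\frac{4\sqrt\kappa}{2\sqrt\kappa+(\kappa-1)\sqrt{n-1}}\ \text{ for the }L_1\text{ update}.$$

*Every constant rate $\eta<\bar\eta$ is safe for $\mathcal F_\kappa$. For every $\eta>\bar\eta$, some $f\in\mathcal F_\kappa$ has an exponentially diverging trajectory.*

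The next two subsections prove this. Write $c=2\sqrt\kappa/(\kappa+1)$. The two thresholds are then $2c$ and $2c/\big(c+\sqrt{(1-c^2)(n-1)}\big)$.

### 3.1 Boundedness below the threshold

Let $w^*$ be the minimizer, $r=\|w-w^*\|>0$, $g=\nabla f(w)$ and $u=g/\|g\|$. By [7, Theorem 2.1.12],

$$\langle g,w-w^*\rangle\ge\frac{\kappa r^2+\|g\|^2}{\kappa+1}\ge c\,r\|g\|.$$

Hence $w-w^*=r\big(c'u+\sqrt{1-c'^2}\,v\big)$ for some $c'\ge c$ and some unit vector $v\perp u$. A step of Euclidean length $h$ changes $r^2$ to $r^2-h(2c'r-h)$. We claim that for both updates

$$h\le(\eta/\bar\eta)\,2c'r+\eta\|w^*\|_1. \tag{2}$$

For LARS this follows from $h=\eta\|w\|$. For the $L_1$ update, $h=\eta\|w\|_1/\|u\|_1$. Let $z\in\{\pm1\}^n$ be the signs of $v$. We have $\langle z,u\rangle^2\ge1-\sum_{j\ne l}|u_ju_l|=2-\|u\|_1^2$. Bessel's inequality and $\|u\|_1\ge1$ then give

$$\|v\|_1^2\le n-\langle z,u\rangle^2\le(n-1)\|u\|_1^2.$$

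Thus $h\le\eta r\big(c'+\sqrt{(1-c'^2)(n-1)}\big)+\eta\|w^*\|_1$, which implies (2) because $c'\ge c$.

When $\eta<\bar\eta$, (2) shows that $r$ cannot increase outside a fixed ball. Steps taken inside that ball have bounded length, so the trajectory is bounded.

### 3.2 A planar example above the threshold

For a closed convex cone $\mathcal C$ with projection $P_{\mathcal C}$, define

$$f_{\mathcal C}(w)=\tfrac12\|w\|^2+\tfrac{\kappa-1}2\operatorname{dist}(w,\mathcal C)^2. \tag{3}$$

This function lies in $\mathcal F_\kappa$. Its gradient $w+(\kappa-1)(w-P_{\mathcal C}w)$ is positively homogeneous.

Identify the plane with $\mathbb C$. Put $b=\arctan\kappa^{-1/2}$ and $\alpha=\pi/2-2b$, so that $\cos\alpha=c$. For $t\ge2c$, write

$$1-te^{\mathrm i\alpha}=\rho e^{-2\mathrm i\psi},\qquad\rho^2=1-2ct+t^2,\qquad 0<\psi<\pi/2.$$

The angle $\psi$ equals $2b$ at $t=2c$ and increases with $t$. Take the cone $\mathcal C=\{w:|\arg w|\le\psi-b\}$, with its vertex included. At $w=e^{\mathrm i\psi}$ the gradient is $e^{\mathrm i(\psi-b)}(\cos b+\mathrm i\kappa\sin b)$, which has direction $u=e^{\mathrm i(\psi+\alpha)}$. LARS with rate $t$ therefore sends $e^{\mathrm i\psi}$ to $\rho e^{-\mathrm i\psi}$. By symmetry and homogeneity, $\|w_k\|=\rho^k$, and $\rho>1$ whenever $t>2c$.

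Embed this plane in $\mathbb R^n$, with real axis $(0,1,\dots,1)/\sqrt{n-1}$ and imaginary axis $(1,0,\dots,0)$. Conjugation preserves the $L_1$ norm, so the same sequence is a trajectory of the $L_1$ update with rate $t\|u\|_1/\|w\|_1$. At $t=2c$ we have $u=\mathrm i$ and $w=\sqrt{1-c^2}+\mathrm ic$, so this rate equals the $L_1$ threshold. It is continuous in $t$ and tends to infinity, so it takes every larger value. This proves Theorem 1. ∎

## 4 General case of several layers

We first construct a way for the layers to climb a valley together. We then apply it to fixed and to decaying learning rates, with a matching boundedness result in each case. Proofs of the lemma and theorems are in the Appendix. Throughout, $s_k=\sum_{j<k}\eta_j$.

### 4.1 Basic divergence construction

Take layers $w^i=(x_i,y_i)\in\mathbb R^2$. Let $\mathbf e=((1,0),\dots,(1,0))$ and $V=\mathbf e^\perp$. For motivation, take a small $\sigma>0$, put $\tau=\sqrt{1-\sigma^2}$, and consider

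$$\max_i\Big(\tau|y_i|+\sigma\big(1+\tfrac1B\big)x_i\Big)-\frac\sigma B\sum_jx_j.$$

This function has a valley that rises along $\mathbf e$. The layer attaining the maximum has gradient $(\sigma,\pm\tau)$ and moves almost sideways. Every other layer has the small gradient $(-\sigma/B,0)$, which normalization turns into a full step outward. If the layers take turns attaining the maximum, they all grow roughly like $e^{(1-1/B)s_k}$.

Smoothing the function should not matter while the step length $\eta_k\|w_k\|$ stays large. The difficulty is to maintain the turns as $\eta_k$ changes, since near ties the smoothing does matter. We bend the pieces of the maximum so that the cycle of turns becomes attracting. This gives an invariant region that tolerates errors in the gradient.

**Lemma 1.** *Let $B\ge2$ and $0<\theta<1-1/B$. There exist $\beta,\delta\in(0,1)$, a compact set $K\subset V$ with nonempty interior in $V$, and a finite set $A$ spanning $\mathbb R^{2B}$, with $\langle a,\mathbf e\rangle=\beta$ for all $a\in A$, such that the following holds. Suppose that*

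$$w=X(\mathbf e+\eta\zeta),\quad X>0,\quad\zeta\in K,\quad0<\eta,\eta'\le\delta,\quad|\eta/\eta'-1|\le\delta.$$

*(i) For all $i$ and all $a\in A$, we have $X/2\le\|w^i\|\le2X$ and $\beta X/2\le\langle a,w\rangle\le2\beta X$.*

*(ii) Suppose also that $\nabla f(w)$ is a positive multiple of $\bar a+r$, where*

$$\bar a\in\operatorname{conv}A,\qquad\langle\bar a,\zeta\rangle\ge\max_{a\in A}\langle a,\zeta\rangle-\delta,\qquad\|r\|\le\delta. \tag{4}$$

*Then a LARS step of rate $\eta$ leads to $X'(\mathbf e+\eta'\zeta')$ with $\zeta'\in K$ and $X'\ge e^{\theta\eta}X$.*

It follows that one smooth function defeats a whole family of schedules, including every small constant rate.

**Theorem 2.** *Take $B,\theta,A,\delta$ as in Lemma 1 and any $w^*\in\mathbb R^{2B}$. Let*

$$f(w)=\log\sum_{a\in A}\cosh\langle a,w-w^*\rangle,$$

*whose unique minimizer is $w^*$. Suppose that $0<\eta_k\le\delta$ and $|\eta_k/\eta_{k+1}-1|\le\delta$ for all $k$, and that $\inf_k\eta_ke^{\theta s_k}>0$. Then, for a nonempty open set of starting points, every layer satisfies $\|w_k^i\|\ge e^{\theta s_k}\to\infty$.*

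### 4.2 Threshold with fixed learning rate

Let $\eta_B^*(\kappa)$ be the infimum of the constant rates that are unsafe for $\mathcal F_\kappa$ with $B$ layers of arbitrary dimensions. Theorem 1 gives $\eta_1^*(\kappa)\sim4/\sqrt\kappa$. A second layer changes the order.

**Theorem 3.** *There is an absolute constant $C$ such that $2/\kappa\le\eta_B^*(\kappa)\le C/\kappa$ for all $B\ge2$ and $\kappa>1$. The threshold is nonincreasing in $B$, and for odd $B\ge3$,*

$$\limsup_{\kappa\to\infty}\ \kappa\,\eta^*_B(\kappa)\le2\Big(\frac B{B-1}\Big)^2.$$

The condition $\eta\le1/\kappa$ of [4] is thus conservative by a factor of order $\sqrt\kappa$ for one layer. As a condition for arbitrarily many layers, its constant can be doubled and improved no further.

### 4.3 Threshold with decaying learning rate

Let $\mathcal G$ be the class of convex functions with a bounded, Lipschitz gradient and a nonempty bounded set of minimizers. It contains every logistic regression loss with a unique minimizer. Call a schedule *regular* if

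$$0<\eta_k<1,\qquad\sum\eta_k=\infty,\qquad\sum\eta_k^2<\infty,\qquad\eta_{k+1}/\eta_k\to1,$$

and the following limit exists:

$$\lambda=\lim_{k\to\infty}\frac{\log(1/\eta_k)}{s_k}\in[0,\infty].$$

**Theorem 4.** *A regular schedule is safe for $\mathcal G$ with $B$ layers if and only if $\lambda\ge1-1/B$. More precisely:*

*(a) If $\lambda\ge1-1/B$, every trajectory is bounded. If also $\inf_{i,k}\|w_k^i\|>0$, then $f(w_k)\to\min f$. The gradient need not be bounded if $\lambda>1$ or $B=1$.*

*(b) If $\lambda<1-1/B$, there is a strictly convex log-sum-exp function $f\in\mathcal G$ on $(\mathbb R^2)^B$ such that, from a nonempty open set of starting points, $f(w_k)$ and all the layer norms tend to infinity.*

**Corollary 4.1.** *Let $B\ge2$ and $\gamma>0$, and choose $k_0>0$ so that $\eta_0<1$. The schedule $\gamma/(k+k_0)$ is safe for $\mathcal G$ if and only if $\gamma\le B/(B-1)$. For $1/2<p<1$, the schedule $\gamma/(k+k_0)^p$ is never safe.*

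*Proof.* Both schedules are regular. The first has $s_k\sim\gamma\log k$, so $\lambda=1/\gamma$. In the second, $s_k$ grows polynomially, so $\lambda=0$. ∎

## 5 Discussion

Conjecture 1 of [4] asserts that, for each smooth convex function, the cosine between $\nabla f(w)$ and $w-w^*$ has a positive lower bound. This fails for $x^2+y^4$ along $(t^2,t)$ as $t\to0$, where $y^4$ is continued affinely outside $[-1,1]$. For one layer, Theorem 4(a) nevertheless gives the intended conclusion for regular schedules whenever the minimizers form a bounded set.

For several layers, even the conjectured inequality would not suffice, because the function in Theorem 2 satisfies it. Near $w^*$ this follows from its positive definite Hessian, far away from its linear growth and bounded gradient, and in between from compactness.

Two existing safeguards leave Theorem 2 intact. Switching to ordinary gradient descent near the origin, as in [4], is never triggered. The Fromage correction [3] multiplies $X'$ in Lemma 1 by $1-O(\eta^2)$ and leaves $\zeta'$ unchanged, so the same proof applies. Capping the weight norm in the step size, as in [10], does disable the construction when $\eta_k\to0$.

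Our thresholds are uniform over starting points, as is the condition $\eta\le1/\kappa$ in [4]. For a fixed $f\in\mathcal G$ and a fixed start, small enough rates keep the trajectory bounded, by (6) and (7) below. We make no claim about the probability of divergence under a typical random initialization.

## 6 Conclusion

For one layer, we found the exact stability thresholds of LARS and its $L_1$ variant. With several layers, the fixed-rate threshold falls from order $\kappa^{-1/2}$ to order $\kappa^{-1}$. Square summability also stops being sufficient, and the critical schedule becomes $\frac{B}{(B-1)k}$.

Two questions remain for a fixed $B\ge2$. One is the exact constant in Theorem 3. The other is the critical $\gamma$ when the gradient may be unbounded, which Theorem 4 places between $1$ and $B/(B-1)$.

## Appendix

### Proof of Lemma 1

Let $\Pi$ be the orthogonal projection onto $V$, and let $U(g)=(g^i/\|g^i\|)_{i\le B}$. Define the orthogonal map

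$$Q(w^1,\dots,w^B)=\big(w^2,\dots,w^B,(x_1,-y_1)\big).$$

It fixes $\mathbf e$, commutes with $U$ and $\Pi$, and satisfies $Q^{2B}=I$.

**Step 1: a cycle.** Choose $\sigma\in(0,1)$ so small that $d=(1+\sigma)/B$ satisfies $1-d>\theta$. Put $\tau=\sqrt{1-\sigma^2}$ and $\beta=\sigma/B$. Define $a_0\in\mathbb R^{2B}$ and $\xi\in V$ by

$$a_0^1=(\sigma,\tau),\qquad a_0^i=(-\sigma/B,0)\ \ (i\ge2),\qquad\xi^i=\Big(d\big(\tfrac{B+1}2-i\big),\ \tfrac\tau2\Big).$$

Then $\langle a_0,\mathbf e\rangle=\beta$ and $-\langle U(a_0),\mathbf e\rangle/B=1-d$. The vector $-\Pi U(a_0)$ has first layer $(-(B-1)d,-\tau)$, and all its other layers equal $(d,0)$. Consequently

$$Q\big(\xi-\Pi U(a_0)\big)=\xi.$$

On $V$, the functional $\langle a_0,\cdot\rangle$ equals $\sigma(1+1/B)x_1+\tau y_1$. As $j$ runs from $0$ to $2B-1$, the first layer of $Q^j\xi$ runs through $\xi^1,\dots,\xi^B$ and then through their reflections in the $x$-axis. Hence

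$$\langle a_0,Q^j\xi\rangle<\langle a_0,\xi\rangle\qquad(0<j<2B). \tag{5}$$

**Step 2: making the cycle attract.** Put $\ell=(B-1)d/\tau$. Let $v\in V$ have $x$-coordinates $(1-\frac1B,-\frac1B,\dots,-\frac1B)$ and $y$-coordinates $(0,-\ell,0,\dots,0)$. Then $v\perp\xi$. With $\hat\xi=\xi/\|\xi\|^2$, define the sublinear functions

$$\phi(w)=\langle a_0,w\rangle+\varepsilon\Big(\sqrt{\langle v,w\rangle^2+\langle\hat\xi,w\rangle^2}-\langle\hat\xi,w\rangle\Big),\qquad F(w)=\max_{0\le j<2B}\phi(Q^jw).$$

We have $\nabla\phi(\xi)=a_0$ and $\nabla^2\phi(\xi)=\varepsilon vv^\top$. For small $\varepsilon>0$, (5) shows that $F=\phi$ near $\xi$. The map

$$T(\zeta)=Q\big(\zeta-\Pi U(\nabla F(\zeta))\big)$$

is therefore smooth near $\xi$ in $V$ and fixes $\xi$. Its derivative there is $Q(I-\varepsilon\Pi uv^\top)$, where $u=U'(a_0)v$ has layers

$$u^1=(1-\tfrac1B)(\tau^2,-\sigma\tau),\qquad u^2=(0,-B\ell/\sigma),\qquad u^i=0\ \ (i\ge3).$$

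The eigenvalues of $Q$ on the complexification of $V$ are the $2B$-th roots of unity $\omega\ne1$, and each is simple. A unit eigenvector $z_\omega$ has entries $(\omega^i/\sqrt B)_{i\le B}$ in the $x$-coordinates if $\omega^B=1$, and in the $y$-coordinates if $\omega^B=-1$. Its other entries vanish. First-order perturbation of a simple eigenvalue shows that $T'(\xi)$ has eigenvalues $\omega(1-\varepsilon m_\omega)+O(\varepsilon^2)$, where

$$m_\omega=(z_\omega^*u)(v^\top z_\omega)=\begin{cases}\frac1B(1-\frac1B)\tau^2,&\omega^B=1,\\[3pt]\frac\ell B\Big(\frac{B\ell}\sigma+(1-\frac1B)\sigma\tau\omega\Big),&\omega^B=-1.\end{cases}$$

Since $B\ell\ge1$, every $m_\omega$ has positive real part. Fix $\varepsilon>0$ small enough that the spectral radius of $T'(\xi)$ is below 1. In a suitable norm on $V$, the map $T$ is then a contraction near $\xi$.

Let $N$ be a small closed ball about $\xi$ in that norm, and put $K=\bigcup_jQ^jN$. By $Q$-symmetry, for $N$ small enough:

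- $F$ is smooth near $K$, and no layer of $\nabla F$ vanishes on $K$;
- the map $\zeta\mapsto\zeta-\Pi U(\nabla F(\zeta))$ sends $K$ into its interior;
- $-\langle U(\nabla F(\zeta)),\mathbf e\rangle/B>\theta$ on $K$.

**Step 3: allowing errors.** The function $F$ is the support function of a compact convex set $D$. Since $F(\pm\mathbf e)=\pm\beta$, every $a\in D$ satisfies $\langle a,\mathbf e\rangle=\beta$. So (i) holds for all $a\in D$ once $\delta$ is small.

For $\zeta\in K$, the only maximizer of $\langle\cdot,\zeta\rangle$ on $D$ is $\nabla F(\zeta)$. Suppose that $\bar a\in D$, $\langle\bar a,\zeta\rangle\ge F(\zeta)-2\delta$ and $\|r\|\le\delta$. By compactness of $D\times K$, the vector $\tilde U=U(\bar a+r)$ tends to $U(\nabla F(\zeta))$ as $\delta\to0$, uniformly over all such choices.

Since $\|w^i\|=X(1+O(\eta))$, the LARS step with gradient $\bar a+r$ leads to $X(\mathbf e+\eta\zeta-\eta\tilde U+O(\eta^2))$. Splitting this point along $\mathbf e$ and $V$ gives

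$$\frac{X'}X=1-\eta\frac{\langle\tilde U,\mathbf e\rangle}B+O(\eta^2),\qquad\zeta'=\frac{X\eta}{X'\eta'}\big(\zeta-\Pi\tilde U+O(\eta)\big).$$

The last two properties in Step 2 hold with a uniform margin, because $K$ is compact. We can therefore fix $\delta$ so that always $X'\ge e^{\theta\eta}X$ and $\zeta'\in K$.

Finally, choose a finite $A\subset D$ that contains all the $Q^ja_0$ and satisfies $\max_{a\in A}\langle a,\zeta\rangle\ge F(\zeta)-\delta$ on $K$. Then (4) implies the conditions just used, which proves (ii). The vectors $Q^ja_0$ span $\mathbb R^{2B}$, because the eigenvalues of $Q$ are distinct and $a_0$ has a nonzero component along $\mathbf e$ and along every $z_\omega$. ∎

### Proof of Theorem 2

Let $w=X(\mathbf e+\eta\zeta)$ be as in Lemma 1. Put $t_a=\langle a,w-w^*\rangle$ and $\pi_a=e^{t_a}/\sum_{a'}e^{t_{a'}}$. The gradient is a positive multiple of $\bar a+r$, where

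$$\bar a=\sum_a\pi_aa,\qquad r=-\sum_a\pi_ae^{-2t_a}a.$$

The entropy of $\pi$ is at most $\log|A|$, so $\sum_a\pi_at_a\ge\max_at_a-\log|A|$. With $W=\max_a|\langle a,w^*\rangle|$, this gives

$$\langle\bar a,\zeta\rangle\ge\max_a\langle a,\zeta\rangle-\frac{\log|A|+2W}{X\eta}.$$

Also $t_a\ge\beta X/2-W$ and $X\ge X\eta$. Hence there is an $H$ such that $X\eta\ge H$ implies (4), even with $\|r\|\le\delta/2$.

Choose $X_*\ge2$ with $X_*\inf_k\eta_ke^{\theta s_k}\ge H$, and start in the open set

$$\Omega=\{X(\mathbf e+\eta_0\zeta):X>X_*,\ \zeta\in\operatorname{int}K\}.$$

We claim that $w_k=X_k(\mathbf e+\eta_k\zeta_k)$ with $\zeta_k\in K$ and $X_k\ge X_*e^{\theta s_k}$. If this holds at step $k$, then $X_k\eta_k\ge H$, so Lemma 1(ii) gives it at step $k+1$. Lemma 1(i) now gives the bound on each layer. Finally $s_k\to\infty$, since otherwise $\eta_ke^{\theta s_k}\to0$. ∎

### Proof of Theorem 3

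**Boundedness.** If $\nabla f$ is $L$-Lipschitz, then (1) gives

$$f(w_{k+1})\le f(w_k)-\eta_kS_k+\tfrac L2\eta_k^2\|w_k\|^2,\qquad S_k=\sum_i\|w_k^i\|\|g_k^i\|\ge\langle g_k,w_k\rangle. \tag{6}$$

For $f\in\mathcal F_\kappa$, we have $\langle\nabla f(w),w\rangle\ge\|w\|^2-\|\nabla f(0)\|\|w\|$. If $\eta<2/\kappa$, then $f$ cannot increase in a step taken outside a fixed ball. Steps taken inside it end in a bounded set. Thus $f(w_k)$ is bounded above, and the trajectory is bounded.

Appending a layer and adding $\frac12\|w^{B+1}\|^2$ to $f$ does not affect the other layers. So $\eta_B^*$ is nonincreasing in $B$.

**Two layers.** Apply Lemma 1 with $B=2$ and $\theta=1/4$, and regard the elements of $A$ as the rows of a matrix. Put $\mu=\beta\delta/6$ and $H=\max(1,2\beta|A|/\delta)$. For $\eta\le\delta$, let

$$p=1+H/\eta,\qquad f(w)=\tfrac12\|Aw\|_p^2+\tfrac\mu2\|w\|^2.$$

Since $p\ge2$, the Hessian of $\frac12\|\cdot\|_p^2$ is at most $(p-1)I$ away from the origin. So $f$ has condition number at most $C_0/\eta$, where $C_0$ does not depend on $\eta$.

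At $w=X(\mathbf e+\eta\zeta)$ with $\zeta\in K$, the vector $t=Aw$ is positive. The gradient is $Z\bar a+\mu w$, where $\bar a$ averages $A$ with weights proportional to $t_a^{p-1}$, and

$$Z=\|t\|_p^{2-p}\|t\|_{p-1}^{p-1}\ge\|t\|_p\ge\beta X/2.$$

As $\|w\|\le3X$, the error $r=\mu w/Z$ has norm at most $\delta$.

Let $\Delta_a=\max_{a'}\langle a'-a,\zeta\rangle$. By Lemma 1(i), $t_a/\max_{a'}t_{a'}\le1-\eta\Delta_a/(2\beta)$. The weight of $a$ is therefore at most $e^{-H\Delta_a/(2\beta)}$, and the weighted mean of $\Delta_a$ is at most $2\beta|A|/H\le\delta$. Thus (4) holds, and repeated use of Lemma 1 gives divergence.

This proves $\eta_2^*(\kappa)\le C_0/\kappa$ for $\kappa\ge C_0/\delta$. For smaller $\kappa$, use $\eta_2^*\le\eta_1^*\le2$. So $C=2C_0/\delta$ suffices.

**The constant 2.** Let $B=2q+1$. Take scalar layers indexed by $i\in\{-q,\dots,q\}$, with indices read modulo $B$, and let $J=\{1,\dots,q\}$. Let $w$ have $i$-th coordinate $\Lambda^i$, where

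$$\Lambda=\Big(\frac{1+\eta}{1-\eta}\Big)^{1/B},\qquad\text{so that}\qquad\Lambda^i=1+\frac{2\eta i}B+O(\eta^2).$$

Suppose that the gradient at $w$ is positive on $J$ and negative elsewhere. After one step, coordinate $i$ equals $\rho$ times the old coordinate $i+q$, where $\rho=(1+\eta)\Lambda^{-q}$. For small $\eta$,

$$\rho^B=(1+\eta)^{q+1}(1-\eta)^q>1.$$

It therefore suffices to produce these signs with a function (3) whose cone is invariant under cyclic shifts.

Fix $0<t<2q/B$. For $|j|\le q$, put $v_j=t\eta(\mathbf 1_{J+j}-\chi\mathbf 1)$, where $\chi$ solves

$$\langle\mathbf 1_J-\chi\mathbf 1,w\rangle=t\eta\|\mathbf 1_J-\chi\mathbf 1\|^2.$$

The implicit function theorem gives a solution $\chi=q/B+O(\eta)$. By this choice, $z=w-v_0$ is orthogonal to $v_0$.

Shifting $J$ by $j$ lowers the sum of its indices by $q|j|$ if $j<0$, and by $(q+1)j$ if $j>0$. Also $|J\cap(J+j)|=q-|j|$. For $j\ne0$ and small $\eta$, it follows that

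$$\langle v_j,z\rangle=t\eta\,\langle\mathbf 1_{J+j}-\mathbf 1_J,\ w-v_0\rangle\le t\eta^2|j|\Big(t-\frac{2q}B\Big)+O(\eta^3)<0.$$

So $z$ lies in the shift-invariant cone $\mathcal C=\{y:\langle v_j,y\rangle\le0\text{ for all }j\}$. Since $\langle w-z,y-z\rangle=\langle v_0,y\rangle\le0$ for all $y\in\mathcal C$, we have $P_{\mathcal C}w=z$. Hence $\nabla f_{\mathcal C}(w)=w+(\kappa-1)v_0$.

This gradient is positive on $J$. Off $J$ the coordinates of $w$ are at most 1, so it is negative there if $(\kappa-1)t\eta\chi>1$. Take $\eta=c_0/\kappa$ with any $c_0>B^2/(2q^2)=2B^2/(B-1)^2$, and choose $t$ close enough to $2q/B$. All the requirements then hold for large $\kappa$. ∎

### Proof of Theorem 4

**(a)** A convex function with a nonempty bounded set of minimizers grows at least linearly. So there are $b,R>0$ with

$$\langle\nabla f(w),w\rangle\ge f(w)-f(0)\ge b\|w\|\qquad(\|w\|\ge R). \tag{7}$$

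We first show that $\eta_k\|w_k\|\to0$. If $\lambda>1$, this follows from $\|w_k\|\le\|w_0\|e^{s_k}$. If $B=1$, then (7) gives $\|w_{k+1}\|^2\le(1+\eta_k^2)\|w_k\|^2$ whenever $\|w_k\|\ge R$, so the trajectory is bounded. Neither case uses a bound on the gradient.

Otherwise, let $\|\nabla f\|\le G$, and put $\nu=b/(BG)$ and $\vartheta=1-(1+\nu)/B$. At each step with $\|w_k\|\ge R$, use (7) to mark one layer $i$ with $\langle g_k^i,w_k^i\rangle\ge\nu G\|w_k\|$. The cosine between $g_k^i$ and $w_k^i$ is then at least $\nu$, and the marked layer satisfies

$$\|w_k^i\|\ge\nu\|w_k\|,\qquad\|w_{k+1}^i\|\le e^{-\nu\eta_k+\eta_k^2/2}\|w_k^i\|.$$

An unmarked layer grows by a factor of at most $e^{\eta_k}$.

Fix a time $t$. Let $j\le t$ be the smallest index such that $\|w_k\|\ge R$ for all $j\le k<t$. Then $\|w_j\|\le R_1=\max(\|w_0\|,2R)$. Suppose that $j<t$, and put $s=s_t-s_j$. Some layer $i$ is marked at steps in $[j,t)$ whose learning rates sum to at least $s/B$. Let $l$ be the last of these steps. The earlier ones have total rate at least $s/B-1$, so

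$$\|w_l^i\|\le R_1\exp\Big(s_l-s_j-(1+\nu)\big(\tfrac sB-1\big)+\tfrac12\sum_k\eta_k^2\Big).$$

Since layer $i$ is marked at time $l$,

$$\|w_t\|\le\nu^{-1}e^{s_t-s_l}\|w_l^i\|\le C_1e^{\vartheta s},$$

where $C_1\ge R_1$ does not depend on $t$. Including the case $j=t$, we obtain $\|w_t\|\le C_1\max(1,e^{\vartheta s_t})$. Because $\lambda\ge1-1/B>\vartheta$, it follows that $\eta_t\|w_t\|\to0$.

For large $k$ we now have $L\eta_k\|w_k\|\le2b$. By (6) and (7), such a step cannot increase $f$ when $\|w_k\|\ge R$. Any other step ends in the ball of radius $2R$. So the trajectory is bounded.

Boundedness, $\sum\eta_k^2<\infty$ and (6) imply that $f(w_k)$ converges and that $\sum\eta_kS_k<\infty$. Hence $\liminf S_k=0$. If the layer norms are bounded below, then $\liminf\|g_k\|=0$. For a minimizer $w^*$, the inequality $f(w_k)-f(w^*)\le\|g_k\|\|w_k-w^*\|$ identifies the limit as $\min f$.

**(b)** Here $B\ge2$. Choose $\theta\in(\lambda,1-1/B)$, so that $\eta_ke^{\theta s_k}\to\infty$. For some $j\ge1$, the tail $(\eta_k)_{k\ge j}$ satisfies the hypotheses of Theorem 2. Take $w^*=0$, and let $\Omega$ be the open set constructed in that proof for this tail. We add one term to the function to handle the first $j$ steps.

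Write $X(w)=\langle w,\mathbf e\rangle/B$. When the gradient is a positive multiple of $-\mathbf e$, the LARS step is the map

$$\Phi_k(w)^i=w^i+\eta_k\|w^i\|(1,0).$$

On each layer this is the identity plus a contraction, so it is a homeomorphism fixing zero. Pick $z_j\in\Omega$, and define $z_k=\Phi_k^{-1}(z_{k+1})$ for $k<j$. All layers of these points are nonzero, so $X(z_k)$ is strictly increasing. Choose $\bar X$ and $\varepsilon>0$ with $X(z_{j-1})<\bar X<\bar X+\varepsilon<X(z_j)$, and set

$$f_M(w)=\log\Big(\sum_{a\in A}\big(e^{\langle a,w\rangle}+e^{-\langle a,w\rangle}\big)+e^{M(\bar X-X(w))}\Big).$$

Because $A$ spans the space, $f_M$ is strictly convex and coercive. Its gradient and Hessian are bounded, so $f_M\in\mathcal G$.

As $M\to\infty$, the direction of $\nabla f_M$ tends to that of $-\mathbf e$, uniformly on compact subsets of $\{X<\bar X\}$. For large $M$, every trajectory starting in a small neighborhood of $z_0$ therefore lies in $\Omega\cap\{X>\bar X+\varepsilon\}$ at time $j$.

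At points as in Lemma 1 with $X>\bar X+\varepsilon$, we have $\sum_ae^{\langle a,w\rangle}\ge1$. So the new term changes the error $r$ in the proof of Theorem 2 by at most $Me^{-M\varepsilon}$, which is below $\delta/2$ for large $M$. Condition (4) still holds. Since $X$ increases at every subsequent step, the induction in that proof continues forever. All the layer norms tend to infinity, and by coercivity so does $f_M(w_k)$. ∎
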